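\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{The Competition Complexity of Prophet Secretary:\\ A Short Proof for General Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the single-choice prophet secretary problem with added competition. An online algorithm sees $k$ independent copies of each of $n$ independent non-negative rewards, in uniformly random order, and knows the distribution of each arriving reward. Ezra and Garbuz proved that, in the worst case, $k=\Theta(\sqrt{\ln(1/\epsilon)})$ copies are necessary and sufficient for a general (adaptive) algorithm to earn a $1-\epsilon$ fraction of the expected maximum of the original $n$ rewards.

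We give a short, self-contained proof of this theorem. The upper bound comes from a simpler algorithm: for each distribution, the first $k/2$ copies to arrive face a high threshold, and the other $k/2$ face a low one. Its analysis consists of union bounds and one binomial moment. The lower bound is the construction of Ezra and Garbuz, with parameters that shorten the calculation.
\end{abstract}

\section{Introduction}

A seller who is limited to a simple mechanism can often make up for it by attracting more buyers. The best-known result of this kind is due to Bulow and Klemperer~\cite{BK}: for one item and i.i.d.\ regular values, one extra bidder lets the second-price auction match the optimal revenue. The amount of extra competition that a simple mechanism needs is called its \emph{competition complexity}~\cite{EFFTW}, and one may also ask how much is needed to come within a factor $1-\epsilon$ of the optimum~\cite{FFR}.

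For sequential posted prices, this is a question about prophet inequalities. An online algorithm receives $k$ copies of every reward, while the prophet takes the maximum of a single copy of the instance. The answer is $k=\Theta(\ln\ln(1/\epsilon))$ for i.i.d.\ rewards~\cite{BCDV}, and also for non-identical rewards when the copies of the instance arrive block after block~\cite{BCDEFV}.

Ezra and Garbuz~\cite{EG} treated uniformly random arrivals, that is, the prophet secretary model of Esfandiari et al.~\cite{EHLM}. Their main theorem states that general algorithms have competition complexity $\Theta(\sqrt{\ln(1/\epsilon)})$ in this model. Theirs is the only proof of the theorem that we know of, and the purpose of this paper is to give a simpler one.

\subsection{Our Contribution}

We prove the main theorem of~\cite{EG} (Theorem~5.1 there) for arbitrary independent non-negative rewards, point masses included. For every $\epsilon\in(0,1/e]$, Theorem~\ref{thm:main} places the $(1-\epsilon)$-competition complexity of general algorithms between
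\[
\sqrt{\log_4(1/\epsilon)}-1
\qquad\text{and}\qquad
\max\left\{48,\ 8\sqrt{\ln(1/\epsilon)}+2\right\}.
\]
As in~\cite{EG}, the upper bound has leading constant $8$ and holds in the sense of approximate stochastic dominance, and the lower bound covers algorithms that are told the order in advance. We have not optimized the constants.

The new part is the algorithm and its analysis. The algorithm of~\cite{EG} keeps track of the probability that all remaining rewards fall below a low threshold. Just before this probability exceeds $\epsilon$, it switches from a high threshold to the low one for all rewards at once. Most of the work in that proof goes into controlling this random switching time. We instead let each distribution switch separately, once half of its own copies have arrived. Table~\ref{tab:compare} shows what this saves.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
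\begin{tabular}{|p{0.18\textwidth}|p{0.40\textwidth}|p{0.31\textwidth}|}
\hline
Values & Proof in~\cite{EG} & This paper\\
\hline
Above both thresholds & Coupling with runs in which one reward is deleted; reduction to i.i.d.\ rewards by iterated symmetrization; Hoeffding's inequality & Union bound for the first two copies of each distribution, reusing the estimate below\\
\hline
Between the thresholds & A lemma on merging distributions; a second use of Hoeffding's inequality & Union bound at time $1/4$, with one binomial moment\\
\hline
Below both thresholds & Definition of the switching time & $k/2$ copies of each distribution face the low threshold\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of the upper bound.}
\label{tab:compare}
\end{table}

\paragraph{Implications of the proof.}
Activation-based algorithms judge a reward only by its identity, value and arrival time, and they need $\Theta(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ copies~\cite[Theorem~C.1]{EG}. Our algorithm shows that one more bit per arrival suffices to reach the optimal order: whether half of the copies of the same distribution have already gone by. The history of the other distributions can be ignored.

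\subsection{Our Techniques}

We keep the outline of~\cite{EG}. There are two thresholds, $\tau_1$ at a constant quantile of the prophet's value and $\tau_2$ at a quantile $\delta=e^{-\Theta(k)}$. We compare the tails of the algorithm and the prophet on the three resulting ranges; such tail comparisons also appear in~\cite{CSZ,BCDEFV}. On the top range we use the criterion of~\cite{EG} that each distribution should be inspected at least once in expectation.

\paragraph{A reserve for each distribution.}
Whatever the arrival order, the rewards assigned the threshold $\tau_2$ form $k/2$ complete copies of the instance. The algorithm therefore ends empty-handed with probability at most $\delta^{k/2}=e^{-\Theta(k^2)}$. This is where the square root comes from.

\paragraph{One estimate for the other two ranges.}
It remains to see that the reserve is rarely used. Except with probability exponentially small in $k$, the first quarter of the time horizon contains a reward that passes $\tau_1$, and no reserve reward that passes $\tau_2$. The second statement is a union bound over the distributions. It does not lose a factor of $n$, because their probabilities of passing $\tau_2$ sum to at most $\ln(1/\delta)$. This estimate settles the middle range, and it lets us disregard the reserve on the top range.

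\subsection{Further Related Work}

\textbf{Competition complexity.}
Our algorithm can be read as a block threshold algorithm in the sense of Brustle et al.~\cite{BCDEFV}, where block $r$ consists of the $r$-th arriving copy of every distribution. Here the blocks overlap in time. The closest use of a reserve that we know of is by Azar and Biran~\cite{AB}, who study cost minimization, where the bounds are different. Their random-order algorithm uses one threshold and falls back on the last copy of one designated variable. Like~\cite{EG} and the present paper, they bound the probability of falling back by cutting the sequence at a fixed point. Competition complexity with correlated rewards is studied in~\cite{EGcorr}.

\textbf{Prophet secretary.}
Without added copies, one threshold with random tie-breaking gives the ratio $1-1/e$~\cite{EHKS}. Blind strategies~\cite{CSZ} and activation-based algorithms~\cite{CHLT} improve on this. Recent preprints put the optimal ratio at about $0.7226$~\cite{Singhal}, and the optimal non-adaptive ratio between $0.7221$ and $0.7223$~\cite{JLTW}. Instances with repeated distributions are also studied in~\cite{AEEHKL,LPPSS}, where the prophet sees all the copies as well.

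\subsection{Organization}
Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:general} states the theorem and proves it, without relying on any of the results cited above.

\section{Model}\label{sec:model}

\paragraph{Prophet Secretary with Copies.}
An instance consists of known distributions $F_1,\ldots,F_n$ on $\mathbb{R}_{\ge0}$. The prophet receives $\opt=\max_i V_i$, where the $V_i\sim F_i$ are independent. The algorithm faces $nk$ independent rewards in uniformly random order. For each $i$, exactly $k$ of them have distribution $F_i$, and we say that these have \emph{type} $i$. On each arrival the algorithm learns the identity of the reward (and so its type) and its value. It then either selects the reward and stops, or loses it for good. We write $\ALG$ for the selected value, with $\ALG=0$ if nothing is selected. A \emph{general} algorithm may randomize and may use everything it has seen.

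\paragraph{Continuous-Time Model.}
As in~\cite{EHKS,EG}, we generate the order by giving the rewards independent uniform arrival times in $[0,1]$, independent of their values. A reward has \emph{rank} $r$ if it is the $r$-th of its type to arrive. Ranks are determined by the arrival times. Conditional on all the arrival times, the values are still independent and have their original distributions.

\paragraph{Competition Complexity.}
We use the measure of~\cite{EG}.

\begin{definition}
For $\epsilon\in(0,1/e]$, the $(1-\epsilon)$-competition complexity of general algorithms, denoted $k(\epsilon)$, is the least integer $k\ge1$ for which every instance admits a general algorithm on $k$ copies with $\E[\ALG]\ge(1-\epsilon)\,\E[\opt]$.
\end{definition}

\paragraph{Thresholds and Ties.}
A reward \emph{passes} a threshold $\tau$ if its value is larger than $\tau$, or if its value equals $\tau$ and an independent coin comes up heads. The bias of the coin is chosen together with $\tau$. With this standard convention, the expected number of $V_1,\ldots,V_n$ that pass can be set to any $c\in(0,1)$, and the same is true of the probability that at least one passes. Indeed, take the least $\tau\ge0$ at which the quantity is at most $c$ when ties always fail. At this $\tau$ it is at least $c$ when ties always pass, and it is continuous in the bias.

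\section{General Algorithms}\label{sec:general}

\begin{theorem}[Ezra and Garbuz~\cite{EG}, with explicit constants]\label{thm:main}
For every $\epsilon\in(0,1/e]$,
\[
\sqrt{\log_4(1/\epsilon)}-1\ \le\ k(\epsilon)\ \le\ \max\left\{48,\ 8\sqrt{\ln(1/\epsilon)}+2\right\}.
\]
In particular, $k(\epsilon)=\Theta\big(\sqrt{\ln(1/\epsilon)}\big)$.
\end{theorem}

For the upper bound, apply Lemma~\ref{lem:upper} with $m=\max\{24,\lceil4\sqrt{\ln(1/\epsilon)}\,\rceil\}$ and integrate over $x\ge0$. The lower bound is a rearrangement of Lemma~\ref{lem:lower}.

\subsection{General Algorithms: Algorithm}

\begin{lemma}\label{lem:upper}
Let $m\ge24$ be an integer. For every instance there is an algorithm on $k=2m$ copies such that, for all $x\ge0$,
\[
\Pr[\ALG>x]\ \ge\ \big(1-e^{-m^2/16}\big)\Pr[\opt>x].
\]
\end{lemma}

\begin{proof}
Let $\delta=e^{-m/16}$, so that $\delta<1/4$. Choose thresholds $\tau_1$ and $\tau_2$, which a reward of type $i$ passes with probabilities $a_i$ and $b_i$ respectively, such that
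\[
\sum_{i=1}^n a_i=\frac14
\qquad\text{and}\qquad
\prod_{i=1}^n(1-b_i)=\delta .
\]
Then $\tau_2\le\tau_1$, because $\Pr[\opt<\tau_2]\le\delta<3/4\le\Pr[\opt\le\tau_1]$. Also, $1-b_i\le e^{-b_i}$ gives $\sum_i b_i\le\ln(1/\delta)\le1/\delta$.

Call a reward \emph{high} if it passes $\tau_1$. Call it a \emph{backup} if its rank is larger than $m$ and it passes $\tau_2$. The algorithm is:
\begin{center}
\emph{Select the first reward that is high or a backup.}
\end{center}

Let $B$ be the event that the algorithm does not select a high reward. We first show that
\begin{equation}\label{eq:key}
\Pr[B]\le2\delta^2 .
\end{equation}
If the time interval $[0,1/4]$ contains a high reward and no backup, then $B$ does not occur. The probability that it contains no high reward is
\[
\prod_{i=1}^n\left(1-\frac{a_i}{4}\right)^{2m}\le e^{-m/8}=\delta^2 .
\]
The number $X_i$ of rewards of type $i$ in the interval is binomial with parameters $2m$ and $1/4$. Of these, $\max\{X_i-m,0\}\le2^{X_i-m}$ have rank larger than $m$, and
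\[
\E\big[2^{X_i-m}\big]=2^{-m}\left(\frac54\right)^{2m}=\left(1-\frac7{32}\right)^m\le e^{-3m/16}=\delta^3 .
\]
Given the arrival times, each such reward is a backup with probability $b_i$. By the union bound, the interval contains a backup with probability at most $\delta^3\sum_i b_i\le\delta^2$. This proves~\eqref{eq:key}.

We now compare the two tails at $x$.

\paragraph{Case 1: $x\ge\tau_1$.}
Fix a type $i$ and a rank $r\in\{1,2\}$, and let $R_{i,r}$ be the event that the algorithm reaches the reward of this type and rank. A given reward of another type precedes it with probability $r/(k+1)$, since it is equally likely to fall in each of the $k+1$ gaps formed by the rewards of type $i$. Exactly $r-1$ rewards of type $i$ precede it. So, in expectation, it is preceded by at most $r$ rewards of each type, and hence by at most $r\sum_j a_j=r/4$ high rewards.

If $R_{i,r}$ fails, then either a high reward came earlier or $B$ occurs. Since $\Pr[B]\le1/8$ by~\eqref{eq:key}, we get $\Pr[R_{i,r}]\ge1-r/4-1/8$. Therefore,
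\[
\Pr[\ALG>x]\ \ge\ \sum_{i=1}^n\big(\Pr[R_{i,1}]+\Pr[R_{i,2}]\big)\Pr[V_i>x]
\ \ge\ \left(\frac58+\frac38\right)\sum_{i=1}^n\Pr[V_i>x]\ \ge\ \Pr[\opt>x].
\]
The first inequality holds because a reward above $x$ is selected whenever it is reached, and its value is independent of the arrival times and the earlier rewards, which determine whether it is reached. The last inequality is the union bound.

\paragraph{Case 2: $\tau_2\le x<\tau_1$.}
Every high reward is above $x$, while $\opt>x$ requires some $V_i$ to pass $\tau_2$. By~\eqref{eq:key},
\[
\Pr[\ALG>x]\ \ge\ 1-2\delta^2\ \ge\ 1-\delta\ \ge\ \Pr[\opt>x].
\]

\paragraph{Case 3: $x<\tau_2$.}
Any selected reward is above $x$, and the algorithm selects a reward whenever a backup exists. In every arrival order, exactly $m$ rewards of each type have rank larger than $m$. Hence
\[
\Pr[\ALG>x]\ \ge\ 1-\prod_{i=1}^n(1-b_i)^m\ =\ 1-\delta^m\ =\ 1-e^{-m^2/16}.
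\]
As $\Pr[\opt>x]\le1$, the lemma follows.
\end{proof}

\subsection{General Algorithms: Hardness}

The two-reward instance and the bad order below are those of~\cite[Section~5.2]{EG}. We choose the parameters in terms of $k$ rather than $\epsilon$, which handles every $k\ge1$ at once. As in~\cite{AB}, the bound $\binom{2k}{k}\le4^k$ takes the place of Stirling's formula.

\begin{lemma}\label{lem:lower}
For every $k\ge1$ there is an instance with $1\le\E[\opt]\le2$ on which every algorithm with $k$ copies, even one that knows the arrival times in advance, satisfies
\[
\E[\ALG]\ \le\ \big(1-4^{-(k+1)^2}\big)\,\E[\opt].
\]
\end{lemma}

\begin{proof}
Let $p=2^{-(2k+1)}$ and $\eta=p^k$. Let $V_1=1$, and let $V_2$ equal $0$ with probability $p$ and $1+\eta$ otherwise. Then $\E[\opt]=1+\eta-p\eta\in[1,2]$.

Call the order \emph{bad} if every reward of type $1$ precedes every reward of type $2$. This has probability $\binom{2k}{k}^{-1}\ge4^{-k}=2p$. In a bad order, the algorithm must decide whether to take a $1$ before it sees any value of type $2$. If it declines, its expected value is at most $(1+\eta)(1-p^k)=1-\eta^2$. So it earns at most $1$ in expectation in a bad order, and at most $1+\eta$ in any order. Thus
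\[
\E[\ALG]\ \le\ 1+\eta-2p\eta\ =\ \E[\opt]-p^{k+1}\ \le\ \left(1-\frac{p^{k+1}}{2}\right)\E[\opt],
\]
where the last inequality uses $\E[\opt]\le2$. Finally, $p^{k+1}/2=2^{-(2k^2+3k+2)}\ge4^{-(k+1)^2}$.
\end{proof}

\end{document}
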